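\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\br}{\mathbf{r}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\bm{\mu}}\newcommand{\Sig}{\bm{\Sigma}}\newcommand{\Lam}{\bm{\Lambda}}
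\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator{\chol}{chol}\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{Var}\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Exactly sparse covariance factors for nearest-neighbor Vecchia approximations, with applications to spatio-temporal filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical Vecchia approximation has sparse Cholesky factors for both its covariance and its precision matrix, but it obtains them by restricting the conditioning sets to a tree. We show that the tree is unnecessary. Any $n$ locations in $\R^d$ can be ordered so that the ordinary Vecchia approximation with $m$ nearest neighbors has a covariance factor with $\cO(m\log(2n/m))$ nonzero entries per row, for every covariance matrix and without truncation. On a regular grid, no ordering improves this rate. For Mat\'ern-type Markov fields on a grid, the row size needed for a small Kullback--Leibler error drops from order $n^{1-1/d}$ to a power of $\log n$. We also give a posterior update that keeps both factors sparse, and a filter for stable linear models with near-linear cost and an error bound that is uniform in time.
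\end{abstract}

\section{Introduction}

Inference for a large Gaussian field calls on two triangular matrices. The Cholesky factor of the precision matrix gives densities and is convenient for assimilating data. The Cholesky factor of the covariance matrix gives variances and forecasts. Each is the inverse transpose of the other, and so making one of them sparse usually leaves the other dense.

The approximation of Vecchia (1988) conditions each variable on a few earlier ones, typically its $m$ nearest neighbors (Datta et al., 2016; Guinness, 2018). This makes the precision factor sparse. Jurek and Katzfuss (2022) proved that both factors are sparse for their hierarchical Vecchia (HV) approximation, whose conditioning sets are root paths in a tree of subregions. They also showed that the posterior factors have the same pattern, and can be computed in $\cO(nN^2)$ time if the conditioning sets have size at most $N$. However, the tree prevents close locations in different subregions from conditioning on each other.

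Work on more accurate conditioning sets has therefore approximated the covariance factor. Sch\"afer, Sullivan and Owhadi (2021) proved its approximate sparsity for elliptic Green's functions at quasi-uniform locations. Cao et al.\ (2023) reported that under maximin ordering the ancestor sets, which determine its exact pattern, can grow roughly linearly in $n$. They replaced them by reduced sets of size $\cO(m\log n)$. Nag and Katzfuss (2026) built a nearest-neighbor filter around a sparse approximate inverse, which becomes exact for HV patterns. Orderings have also been designed to reduce inverse fill (Bridson and Tang, 1999) or the depth of the nearest-neighbor graph (Dodge et al., 2026), with empirical success. We know of no earlier near-linear bound on the size of the exact covariance factor of a nearest-neighbor approximation.

Here we prove such a bound, and so extend the sparsity theorem of Jurek and Katzfuss from trees to nearest neighbors. There are four contributions. First, our main result (Proposition~\ref{prop:main}) gives an ordering with $\cO(m\log(2n/m))$ nonzeros per row, with no assumption on the locations or the covariance. Second, we prove a matching lower bound over all orderings. Third, we compare with HV. For a constant factor in sparsity, one can be at least as accurate as a dyadic HV approximation for every covariance, and for Markov fields polynomial row sizes become polylogarithmic. Fourth, we extend the $\cO(nN^2)$ posterior computation to the new patterns and derive a filter with a time-uniform error bound.

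Section~\ref{sec:sparsity} relates sparsity to ancestor sets. Section~\ref{sec:nn} treats a spatial field, Section~\ref{sec:post} adds noisy data, and Section~\ref{sec:filter} adds temporal evolution. Section~\ref{sec:concl} discusses limitations. Appendix~\ref{app:terms} fixes terminology, and Appendix~\ref{app:proofs} contains the proofs.

\section{Ancestor sets and sparsity of Cholesky factors}\label{sec:sparsity}

Let $p$ be the density of $\bx\sim\cN_n(\bmu,\Sig)$, with $\Sig$ positive definite. Conditioning sets $\cC_i\subset\{1,\dots,i-1\}$ define the Vecchia approximation
\begin{equation}\label{eq:vecchia}
\textstyle\hat p(\bx)=\prod_{i=1}^n p(x_i\mid\bx_{\cC_i})=\cN_n(\bx\mid\bmu,\hat\Sig).
\end{equation}
Its covariance factor is the lower-triangular matrix $\bL=\chol(\hat\Sig)$, and its precision factor is $\bU=\bL^{-\top}$. Define the ancestors, the descendants and the row size by
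\[
\textstyle\cA_i=\cC_i\cup\bigcup_{j\in\cC_i}\cA_j,\qquad \cD_j=\{i:j\in\cA_i\},\qquad N=\max_i|\cA_i|.
\]
Let $\cL$ be the space of matrices whose $(i,j)$ entry vanishes unless $j\in\cA_i\cup\{i\}$.

\begin{remark}\label{rem:pattern}
\begin{enumerate}
\item The space $\cL$ is closed under products and inverses. We have $\bL,\bU^\top\in\cL$, also when the $\cC_i$ in \eqref{eq:vecchia} are replaced by any subsets of the $\cA_i$.
\item For Lebesgue-almost every $\Sig$, we have $\bL_{ij}\ne0$ for all $j\in\cA_i$.
\item Suppose that the Gaussian distributions with covariance factor in $\cL$ are closed under conditioning on a noisy observation of one entry. Then each $\cA_i$ is totally ordered by ancestry, so the pattern is that of a forest.
\end{enumerate}
\end{remark}

These facts are essentially known. See Gilbert (1994) for the first two, and Khare and Rajaratnam (2012) and Tun\c{c}el and Vandenberghe (2023) for the special role of forests. They show that a forest is needed for exact posterior sparsity, whereas simultaneous sparsity of the two factors only needs small ancestor sets.

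\section{Nearest-neighbor approximation for large spatial fields}\label{sec:nn}

Let $\bx$ be a Gaussian field on a set $\cS$ of $n$ distinct locations in $\R^d$. Given an ordering $s_1,\dots,s_n$, the \emph{$m$-nearest-neighbor approximation} is \eqref{eq:vecchia} with $\cC_i$ indexing the $\min(m,i-1)$ earlier locations closest to $s_i$. Ties are broken arbitrarily.

\subsection{Sparsity for arbitrary locations}

The ordering matters. The locations $0,1,1/3,1/9,\dots$ are in maximin order, and already for $m=2$ each of them has all its predecessors as ancestors. A suitable ordering always avoids this.

\begin{proposition}\label{prop:main}
There is a constant $C_d$, depending only on $d$, with the following property. For any $n$ locations in $\R^d$ and any $1\le m<n$, there is an ordering under which the $m$-nearest-neighbor approximation satisfies
\[
N\le C_d\,m\log(2n/m).
\]
Hence, for every $\Sig$, each column of $\bU$ has at most $m$ off-diagonal nonzeros, and each row of $\bL=\bU^{-\top}$ has at most $C_d\,m\log(2n/m)$.
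\end{proposition}

The ordering has $\cO(\log(2n/m))$ levels, defined by the number of points near a location. Within a level, most points are grouped into cells and sorted by a coloring of the cells. This device is taken from Sch\"afer, Sullivan and Owhadi (2021), who used it to prove stability of incomplete Cholesky factorization. The other points form clusters that may span arbitrarily many length scales. We order these by a weighted nested dissection (cf.\ George, 1973) across scales, with separators built from the cones of Yao (1982). The weights make the costs of successive clusters telescope.

\begin{proposition}\label{prop:lower}
Let $\cS=\{1,\dots,q\}^d$, $n=q^d$ and $1\le m<n$. Under every ordering, the $m$-nearest-neighbor approximation satisfies
\[
\textstyle n^{-1}\sum_i|\cA_i|\ge c_d\,m\log(2n/m),
\]
where $c_d>0$ depends only on $d$.
\end{proposition}

By Remark~\ref{rem:pattern}.2, the bound on $\bL$ in Proposition~\ref{prop:main} is thus sharp in both $n$ and $m$.

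\subsection{Explicit orderings and fast computation}\label{sec:explicit}

Given the conditioning sets, $\bU$ costs $\cO(nm^3)$ time. Apart from its diagonal entry, row $i$ of $\bL$ is a linear combination of the rows indexed by $\cC_i$. Thus $\bL$ costs a further $\cO(nmN)$ time, and any entry of $\hat\Sig$ can then be evaluated exactly in $\cO(N)$ time.

The construction behind Proposition~\ref{prop:main} takes polynomial time. If a shallow dyadic partition is available, sorting suffices. Consider the HV approximation based on recursively splitting a cube into $2^d$ equal subcubes. At levels $0,\dots,M$, each subcube selects $m$ of its unselected locations, or all of them if there are fewer, until none is left. The HV conditioning sets then have size at most $m(M+1)$.

\begin{proposition}\label{prop:hv}
The subcubes within each level can be ordered so that adding the $m$ nearest earlier neighbors to every HV conditioning set gives $N\le C_d\,m(M+1)$. For every $\Sig$, the resulting $\KL(p\,\|\,\hat p)$ is at most that of HV, and at most that of the $m$-nearest-neighbor approximation in the same ordering.
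\end{proposition}

On $\cS=\{1,\dots,q\}^d$, $q\ge2$, we use the following \emph{grid ordering}. Let $\rho=m^{1/d}$, and let $\ell(s)$ be the largest power of two dividing all coordinates of $s$. Assign to $s$ the cube index $\lfloor s/(\rho\,\ell(s))\rfloor\in\Z^d$, and as its color this index modulo $\lceil4\sqrt d\rceil+2$. Sort by decreasing $\ell(s)$, then by color, then by cube. The $m$-nearest-neighbor approximation then has $N\le C_d\,m\log n$; see Remark~\ref{rem:dyadic}.

\subsection{Approximation accuracy}\label{sec:acc}

Extend vectors on the grid by zero to $\Z^d$, and let $\nabla_\nu$ be the forward difference in direction $\nu$. For an integer $\alpha>d/2$ and $\kappa\ge0$, define $\bB$ by
\[
\textstyle\bv^\top\bB\bv=\kappa\|\bv\|^2+\sum_{\nu=1}^d\|\nabla_\nu^\alpha\bv\|^2 .
\]
Fix $c\ge1$. A matrix has \emph{range} $c$ if its entries vanish between sites more than $c$ apart. We call $\Sig$ \emph{Mat\'ern-type} if $\Sig^{-1}$ has range $c$ and $\bB/c\preceq\Sig^{-1}\preceq c\bB$. This covers the integer-order lattice models of Lindgren et al.\ (2011), conditioned to vanish off the grid, and it allows nonstationarity. Below, $C$ depends only on $d,\alpha,c$.

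\begin{proposition}\label{prop:acc}
\begin{enumerate}
\item Let $\Sig$ be Mat\'ern-type and $0<\epsilon\le1$. In the grid ordering with $m=\lceil C\log^d(n/\epsilon)\rceil$, the nearest-neighbor approximation has $\KL(p\,\|\,\hat p)\le\epsilon$ and $N=\cO(\log n\,\log^d(n/\epsilon))$.
\item Let $\Sig=\bB^{-1}$ with $\kappa\le1$. Every HV approximation with $\KL(p\,\|\,\hat p)\le1$, whatever its partition, has $N\ge n^{1-1/d}/(2d)-C$.
\end{enumerate}
\end{proposition}

The number of neighbors in Part 1 is the one obtained for Green's functions by Sch\"afer, Katzfuss and Owhadi (2021). What is new is that it is attained together with an exactly sparse covariance factor.

\section{Extension to noisy data}\label{sec:post}

Now suppose that $y_i\mid\bx\sim\cN(x_i,\tau_i^2)$ independently at some of the locations. The posterior precision $\Lam$ is the prior precision plus a diagonal matrix $\bD\succeq0$. By Remark~\ref{rem:pattern}.3, the factor $\widetilde\bL=\chol(\Lam^{-1})$ need not lie in $\cL$. We therefore look for a nearly best approximation in $\cL$, whose inverse is then automatically sparse. Write $\|\bX\|_{\Lam}^2=\operatorname{tr}(\bX^\top\Lam\bX)$ for vectors and matrices, and set
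\[
\delta=\min_{\bX\in\cL}\|\bX-\widetilde\bL\|_{\Lam},\qquad \gamma^2=\max_j\Lam_{jj}(\Lam^{-1})_{jj}.
\]
Optimizing a covariance factor column by column requires large linear solves, as Nag and Katzfuss (2026) note. In $\cL$, the finished columns can precondition these solves. The result is a variant of the conjugation method of Benzi et al.\ (1996), with one reorthogonalization.

\begin{algo}[Posterior factor]\label{alg:post}
For $j=n,n-1,\dots,1$:
\begin{enumerate}
\item Let $\bX=\hat\bL_{:,\cD_j}$, and let $\bv=\be_j$ be the $j$th unit vector.
\item Repeat twice: $\bv\leftarrow\bv-\bX\bX^\top\Lam\bv$.
\item Set $\hat\bL_{:,j}=\bv/\|\bv\|_{\Lam}$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:post}
Consider any conditioning sets with $N\ge1$, and any positive-definite $\Lam$.
\begin{enumerate}
\item Algorithm~\ref{alg:post} returns $\hat\bL$ with positive diagonal and $\hat\bL,\hat\bL^{-1}\in\cL$. It takes $\cO(nN^2)$ time and $\cO(nN)$ space if $\Lam$ has $\cO(N)$ nonzeros per row, or is given as $\bU\bU^\top+\bD$ with $\bU^\top\in\cL$.
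\item If $50\gamma\sqrt n\,\delta\le1$, then $\|\hat\bL-\widetilde\bL\|_{\Lam}\le2\delta$ and $\|\hat\bL^\top\Lam\hat\bL-\bI\|_F\le5\delta$. Moreover, for any means,
\begin{equation}\label{eq:kl}
\KL\big(\cN(\bmu_1,\Lam^{-1})\,\|\,\cN(\bmu_2,\hat\bL\hat\bL^\top)\big)\le14\delta^2+\|\bmu_1-\bmu_2\|_{\Lam}^2 .
\end{equation}
\end{enumerate}
\end{proposition}

For an HV prior, $\delta=0$ by Jurek and Katzfuss (2022, Prop.~2). The algorithm then returns their exact posterior factor at the same order of cost.

\section{A fast filter for spatio-temporal models}\label{sec:filter}

On the grid of Section~\ref{sec:acc}, let $\bx_0=\mathbf 0$ and
\[
\bx_t\mid\bx_{t-1}\sim\cN_n(\bE_t\bx_{t-1},\bQ_t),\qquad y_{ti}\mid\bx_t\overset{ind}{\sim}\cN(x_{ti},\tau_{ti}^2),\quad i\in\mathcal I_t .
\]
The sets $\mathcal I_t$ and the variances $\tau_{ti}^2>0$ are arbitrary but nonrandom. We assume that each $\bQ_t$ is Mat\'ern-type, that each $\bE_t$ has range $c$, and that for some $0<a<1$,
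\begin{equation}\label{eq:stable}
\|\bE_t\cdots\bE_{r+1}\bv\|_{\bB}\le c\,a^{t-r}\|\bv\|_{\bB}\qquad\text{for all }\bv\text{ and }t>r.
\end{equation}

The forecast precision of $\bx_t$ does not have bounded range in general, but the joint precision of consecutive states does. We therefore factor a window of $w$ states. Its entries are ordered site by site, following the grid ordering. Each entry conditions on the earlier entries at its own site and on all entries at the $m$ nearest earlier sites. This gives $N=\cO(wm\log n)$.

\begin{algo}[Filter at time $t$]\label{alg:filter}
Let $t_0=\max(t-w,0)$ and $\bz=(\bx_{t_0+1},\dots,\bx_t)$.
\begin{enumerate}
\item Define $\bA$ by $\bz^\top\bA\bz=\sum_{r=t_0+1}^t\|\bx_r-\bE_r\bx_{r-1}\|^2_{\bQ_r^{-1}}$, with $\bx_{t_0}$ replaced by zero.
\item Let the diagonal matrix $\bD$ and the vector $\bb$ have entries $\tau_{ri}^{-2}$ and $\tau_{ri}^{-2}y_{ri}$ where there is an observation, and zero elsewhere.
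\item Apply Algorithm~\ref{alg:post} to $\Lam=\bA+\bD$.
\item Set $\mu^0_j=b_j/\Lam_{jj}$ and $\hat\bmu=\bmu^0+\hat\bL\hat\bL^\top(\bb-\Lam\bmu^0)$.
\item Return $\hat\bmu$ and $\hat\bL$. Let $\hat p_t$ be the $\bx_t$-marginal of $\cN(\hat\bmu,\hat\bL\hat\bL^\top)$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:filter}
There are $C_1,C_2$, depending only on $d,\alpha,c,a$, such that for $0<\epsilon\le1$, $w=\lceil C_1\log(n/\epsilon)\rceil$ and $m=\lceil C_2\log^d(n/\epsilon)\rceil$,
\[
\sup_{t\ge1}\ \E\,\KL\big(p(\bx_t\mid\by_{1:t})\,\|\,\hat p_t\big)\le\epsilon,
\]
where the expectation is over the data. Both $\hat\bL$ and $\hat\bL^{-1}$ have $\cO(\log n\,\log^{d+1}(n/\epsilon))$ nonzeros per row. Each time step takes $\cO(n\log^2n\,\log^{2d+3}(n/\epsilon))$ operations.
\end{proposition}

\section{Conclusions}\label{sec:concl}

Nearest-neighbor Vecchia approximations have exactly sparse covariance factors under a suitable ordering, and the optimal worst-case row size has order $m\log(2n/m)$. Exact preservation of the pattern under conditioning is special to forests. For the models of Section~\ref{sec:filter}, it can be replaced by preservation up to any prescribed error at polylogarithmic cost per site.

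Our results are theoretical and count operations in exact arithmetic. The constants are not optimized and grow quickly with $d$. The sparsity bound holds for all locations and covariances, but the error rates are proved only for Markov fields on grids, with Gaussian data and stable linear evolution. It would be useful to compute the ordering of Proposition~\ref{prop:main} in near-linear time, and to compare the filter numerically with that of Nag and Katzfuss (2026).

\appendix
\section{Graph terms and notation}\label{app:terms}

We identify indices with locations and call the elements of $\cC_i$ the \emph{parents} of $i$. A \emph{path} moves from a point to one of its parents at each step, and may have length zero. Thus the points on paths from $i$ are $i$ and its ancestors. The closed Euclidean ball is $\ball(s,r)$, and cubes are half-open. For an index set $D$, $\R^D$ denotes the vectors supported on $D$. Constants $C$ may change from line to line. They depend only on $d$ in the geometric proofs, and also on $\alpha,c,a$ in the others.

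\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Remark~\ref{rem:pattern}]
1. Ancestry is transitive, so $\cL$ is closed under products. The inverse of a matrix is a polynomial in it. Let $\Gam$ contain the regression coefficients in \eqref{eq:vecchia}, and let the diagonal matrix $\bm\Delta$ contain the conditional variances. Then $\bU^\top=\bm\Delta^{-1/2}(\bI-\Gam)\in\cL$.

2. The $(i,j)$ entry of $(\bI-\Gam)^{-1}=\sum_k\Gam^k$ is a rational function of $\Sig$. For $j\in\cA_i$, it is positive when $p$ itself has the form \eqref{eq:vecchia} with positive coefficients. Hence it vanishes only on a null set.

3. Suppose that $j<k$ lie in $\cA_i$ and $j\notin\cA_k$. Take the covariance factor $\bI+\be_i(\be_j+\be_k)^\top\in\cL$ and observe $x_i$ with noise. In the posterior, $x_j$ and $x_k$ are negatively correlated and jointly independent of $\bx_{1:j-1}$. So the posterior factor has a nonzero $(k,j)$ entry.
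\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $J=J(d)$ be the number of colors in Step 3. Set $P=2J+2$, $\lambda=8P$ and $\eta=1/(8\lambda)$.

\medskip\noindent\emph{Step 1: Levels.}
Let $n_k=(2/3)^kn$, and let $K$ be the largest index with $n_K>m$. For $0\le k\le K$, let $R_k(u)$ be the smallest $r$ with $|\cS\cap\ball(u,r)|\ge n_k$. These functions are positive, $1$-Lipschitz in $u$ and nonincreasing in $k$. Define the $\eta$-Lipschitz functions
\[
h_0=\eta R_0,\qquad h_k=\min(h_{k-1}/2,\ \eta R_k)\quad(1\le k\le K),\qquad h_{K+1}=h_K/2 .
\]
For each $k\le K$, assign to $u\in\cS$ the dyadic cube containing it whose diameter lies in $(h_k(u)/2,h_k(u)]$. A \emph{$k$-cell} consists of all points assigned the same cube.

For $k=0,\dots,K$ in turn, form $\cX_k$ by taking $m$ unused points from each $k$-cell, or all of them if there are fewer. Let $\cX_{K+1}$ be the rest. We order the levels as $\cX_0,\cX_1,\dots,\cX_{K+1}$. If $u\in\cX_k$ with $k\ge1$, its $(k-1)$-cell contributed $m$ points to $\cX_{k-1}$. Therefore,
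\begin{equation}\label{eq:parent}
\text{all parents of }u\in\cX_k\text{ lie in }\ball(u,h_{k-1}(u)).
\end{equation}

We will use the following \emph{packing bound}. The points $u$ in a ball of radius $Cr$ that satisfy $r/C\le h_k(u)\le Cr$ belong to $\cO(1)$ $k$-cells, so $\cO(m)$ of them are in $\cX_k$. Since $R_0$ lies between $\operatorname{diam}(\cS)/2$ and $\operatorname{diam}(\cS)$ on $\cS$, we get $|\cX_0|=\cO(m)$. We order $\cX_0$ arbitrarily.

\medskip\noindent\emph{Step 2: Clusters.}
For $1\le k\le K$, call $u\in\cX_k$ \emph{deep} if $R_k(u)<h_{k-1}(u)/3$. All other points are \emph{ordinary}. For deep $u,v\in\cX_k$, the following are equivalent:
\[
\text{(a) }|u-v|\le\tfrac12R_{k-1}(u);\quad\text{(b) }|u-v|\le R_k(u)+R_k(v);\quad\text{(c) }|u-v|\le h_{k-1}(u).
\]
Assume (a). Then $R_{k-1}(v)\le\frac32R_{k-1}(u)$, so $R_k(u)$ and $R_k(v)$ are both less than $R_{k-1}(u)/2$. Thus $\ball(u,R_k(u))$ and $\ball(v,R_k(v))$ lie in the open ball of radius $R_{k-1}(u)$ about $u$, which contains fewer than $n_{k-1}$ points. Each of the two contains at least $\frac23n_{k-1}$ points, so they intersect. This is (b). Next, (b) gives $3|u-v|\le2h_{k-1}(u)+|u-v|$, which is (c). Finally, (c) implies (a) because $h_{k-1}\le\eta R_{k-1}$.

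The relation is symmetric by (b). It is transitive, because two applications of (c) give a distance of at most $3h_{k-1}(u)$, which implies (a). We call its equivalence classes \emph{clusters}. By \eqref{eq:parent} and (c), no point of a cluster has a parent in another cluster of the same level.

\medskip\noindent\emph{Step 3: Ordering a level.}
Let $k\ge1$. Call two distinct $(k-1)$-cells adjacent if one contains $u$ and the other $v$ with $|u-v|\le h_{k-1}(u)$. Then $h_{k-1}(v)/h_{k-1}(u)\in[1/2,3/2]$. So the two cubes have comparable diameters and are a bounded number of diameters apart, with bounds that do not depend on $\eta$. The adjacency graph thus has degree bounded in terms of $d$, and greedy coloring uses at most $J(d)$ colors.

In $\cX_k$, we list the ordinary points first, by the color of their $(k-1)$-cell and then by cell. The clusters follow one after another, each ordered as in Step 4.

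A path inside $\cX_k$ visits at most one cluster, followed by ordinary points of at most $J$ cells, because the color decreases at each change of cell. Count the movement within a cluster or cell as one hop, and the step out of it as another. There are at most $P$ hops, and a hop from $v$ has length at most $h_{k-1}(v)$. Each hop increases $h_{k-1}$ by a factor of at most $1+\eta$, and $(1+\eta)^P\le2$. Hence, on a path from $u\in\cX_k$,
\begin{equation}\label{eq:travel}
\text{the points in }\cX_k\text{ and the first point after them lie in }\ball(u,2Ph_{k-1}(u)).
\end{equation}

\medskip\noindent\emph{Step 4: Ordering a cluster.}
Let $Y\subset\cX_k$ be a cluster, let $o$ minimize $R_k$ on $Y$, and define the $1$-Lipschitz function $g(v)=\max(|v-o|,R_k(o))$. By (b), (c) and the Lipschitz property of $R_k$,
\begin{equation}\label{eq:g}
g(u)/2\le R_k(u)\le2g(u)\quad\text{and}\quad g(u)\le h_{k-1}(o)\qquad(u\in Y).
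\end{equation}
For $j\in\Z$, define the \emph{shell} $Y_j=\{u\in Y:2^j\le g(u)<2^{j+1}\}$. Deep points have $h_k=\eta R_k$, so the packing bound gives $|Y_j|=\cO(m)$. Give each nonempty shell the weight
\[
\omega_j=|\{v\in\cS:2^{j-2}\le g(v)<2^{j+2}\}|\ \ge|Y_j| .
\]
Each point is counted at most four times. By \eqref{eq:g}, the counted points are within $4h_{k-1}(o)<R_{k-1}(o)$ of $o$. Thus $\sum_j\omega_j\le4n_{k-1}$.

We split $Y$ recursively into the nodes of a binary tree. Let $Z$ be the current set, initially $Y$, and define its weight as the total weight of the shells that meet it. If $|Z|\le m$, it becomes a leaf. Otherwise, take a weighted median $j$ of these shells and put $r=2^j$. Then
\[
Z^-=\{u\in Z:g(u)<r\}\quad\text{and}\quad Z^+=\{u\in Z:g(u)\ge4r\}
\]
each have at most half the weight of $Z$. Points of $Z^-$ are at distance less than $r$ from $o$. Points of $Z^+$ are at distance at least $4r$, because $R_k(o)<2r$. Partition $\R^d\setminus\{o\}$ into $\cO(1)$ cones with apex $o$ and angular diameter at most $1/2$. The node of $Z$ consists of
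\begin{itemize}
\item $Z\cap(Y_j\cup Y_{j+1})$;
\item any $m$ points of $Z^-$;
\item in each cone, $m$ points of $Z^+$ closest to $o$.
\end{itemize}
If fewer than $m$ points are available, we take them all. The node has $\cO(m)$ points. We list it first, and then recurse on the nonempty remainders of $Z^-$ and $Z^+$.

Let $u$ remain in $Z^-$ and $z$ remain in $Z^+$. We claim that neither is a parent of the other. The node contains $m$ points within $2r$ of $u$, whereas $|u-z|>3r$. It also contains $m$ points $v$ in the cone of $z$ with $4r\le|v-o|\le|z-o|$. For these,
\[
|z-v|\le(|z-o|-|v-o|)+\tfrac12|v-o|\le|z-o|-2r<|z-u| .
\]
This proves the claim. Consequently, a path in $Y$ stays in its node or moves toward the root, and after leaving $Y$ it never returns.

The sets $Z$ that meet a given shell $Y_j$ form a chain starting at the root. All but the last have weight at least $\max(\omega_j,m)$, and the weight is at least halved at each step. So the number of points of $Y$ on paths from $Y_j$ is at most
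\begin{equation}\label{eq:shell}
Cm\Big(2+\log_2\frac{4n_{k-1}}{\max(\omega_j,m)}\Big).
\end{equation}

\medskip\noindent\emph{Step 5: Counting ordinary ancestors.}
Fix $s\in\cS$ and a path from $s$. Let $u_k$ be its first point in $\cX_0\cup\dots\cup\cX_k$, if there is one. We show by downward induction that
\begin{equation}\label{eq:entry}
|u_k-s|\le\lambda h_k(s).
\end{equation}
This holds for $u_{K+1}=s$. If it holds for $k\ge1$, then $h_{k-1}(u_k)\le2h_{k-1}(s)$. By \eqref{eq:travel}, the points of the path in $\cX_k$ and the point $u_{k-1}$ are within
\[
(\lambda/2+4P)h_{k-1}(s)=\lambda h_{k-1}(s)\le R_{k-1}(s)/8
\]
of $s$. This completes the induction, and it places all ancestors in $\cX_k$ inside $\ball(s,\lambda h_{k-1}(s))$.

For $k=K+1$, this ball has fewer than $n_K\le3m/2$ points. For $1\le k\le K$, an ordinary $u\in\cX_k$ in the ball has $h_{k-1}(u)/h_{k-1}(s)\in[7/8,9/8]$ and $h_k(u)/h_{k-1}(u)\in[\eta/3,1/2]$. By the packing bound, $s$ has $\cO(m)$ ordinary ancestors in each level.

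\medskip\noindent\emph{Step 6: Counting deep ancestors.}
Call $k$ \emph{active} if some path from $s$ contains a deep point of $\cX_k$. On such a path, $u_k$ is deep and in the same cluster as that point, by Step 3. From \eqref{eq:entry},
\[
|u_k-s|\le R_k(s)/8,\qquad \tfrac78R_k(s)\le R_k(u_k)\le\tfrac98R_k(s).
\]
This has three consequences.

First, the deep points $u_k$ of all paths from $s$ lie in one cluster, by (b). They lie in at most four of its shells, because \eqref{eq:g} gives $g(u_k)/R_k(s)\in[7/16,9/4]$.

Second, any $v\in\ball(s,R_k(s)/8)$ has $|v-u_k|\le R_k(s)/4\le\frac47g(u_k)$, and so $g(v)/g(u_k)\in[3/7,11/7]$. Hence each of these shells has
\begin{equation}\label{eq:weight}
\omega_j\ge|\cS\cap\ball(s,R_k(s)/8)| .
\end{equation}

Third, since $u_k$ is deep and $R_{k-1}(u_k)\le\frac98R_{k-1}(s)$,
\begin{equation}\label{eq:drop}
R_k(s)\le\tfrac87\cdot\tfrac{\eta}{3}R_{k-1}(u_k)\le R_{k-1}(s)/8 .
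\end{equation}

Let $k_1<\dots<k_b$ be the active levels. For $i<b$, \eqref{eq:drop} gives $R_{k_{i+1}}(s)\le R_{k_i}(s)/8$. So at level $k_i$, the weights in \eqref{eq:weight} are at least $n_{k_{i+1}}$. By \eqref{eq:shell} and $4n_{k-1}=6n_k$, the number of deep ancestors is at most
\[
Cm\Big(2b+\sum_{i<b}\log_2\frac{6n_{k_i}}{n_{k_{i+1}}}+\log_2\frac{6n_{k_b}}m\Big)\le Cm\Big(5K+\log_2\frac nm\Big).
\]
Since $K\le\log_{3/2}(n/m)$, Steps 5 and 6 give the bound on $N$. The statement about the factors follows from Remark~\ref{rem:pattern} and its proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $f(u)$ be the distance from $u$ to its $m$th nearest predecessor, or $\infty$ if there is none. In a set of diameter at most $r$, only the first $m$ points can have $f>r$. Covering the grid by such sets gives, for some $C_0\ge1$,
\begin{equation}\label{eq:far}
|\{u:f(u)>r\}|\le C_0mn/r^d\qquad(1\le r\le q).
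\end{equation}
Put $r_0=(4C_0m)^{1/d}$, and choose $\beta\ge2$ with $(\beta-1)^d\ge8\cdot3^dC_0$. Fix $r\in[r_0,q/\beta]$. At most $n/4$ sites have $f>r$.

Suppose that $f(s)\le r$, but $s$ has fewer than $m/2$ ancestors in the annulus $\ball(s,\beta r)\setminus\ball(s,r)$. It has at least $m$ ancestors in $\ball(s,r)$. Each of the first $\lceil m/2\rceil$ of these has fewer than $m/2$ parents in $\ball(s,r)$, and fewer than $m/2$ in the annulus. So each has $f>(\beta-1)r$. A ball of radius $r$ contains at most $(3r)^d$ sites. By \eqref{eq:far} and double counting, the number of such $s$ is at most
\[
\frac2m\,(3r)^d\,\frac{C_0mn}{(\beta-1)^dr^d}\le\frac n4 .
\]
Thus at least $n/2$ sites have at least $m/2$ ancestors in their annulus. The annuli for $r=r_0,\beta r_0,\dots$ are disjoint, so the average of $|\cA_i|$ is at least $\frac m4\lfloor\log_\beta(q/r_0)\rfloor$. It is also at least $n^{-1}\sum_i\min(m,i-1)\ge m/2$. The two bounds together prove the claim.
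\end{proof}

\begin{remark}\label{rem:dyadic}
Split $\cS$ into levels $\cX_0,\dots,\cX_M$. For each $k$, take a grid of cubes of side $\sigma_k=2^{-k}\sigma_0$, each containing at most $r$ points of $\cX_k$. Color the cubes by their indices modulo $\lceil\lambda\rceil+2$, and order by level, color and cube. If every parent in $\cX_k$ is within $\lambda\sigma_k$ of its child, for all $k$, then $N\le C(d,\lambda)\,r(M+1)$. In particular, the grid ordering has $N\le Cm\log n$.
\end{remark}

\begin{proof}
Distinct cubes of one color are more than $\lambda\sigma_k$ apart. So within $\cX_k$ a path visits at most $J=(\lceil\lambda\rceil+2)^d$ cubes. Its displacement there, including the step into $\cX_k$, is at most $J(\lambda+\sqrt d)\sigma_k$. Summing over the levels from $k$ on, the ancestors of $s$ in $\cX_k$ are within $2J(\lambda+\sqrt d)\sigma_k$ of $s$. They therefore lie in boundedly many cubes.

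The grid ordering has $\lfloor\log_2q\rfloor+1$ levels and $r\le(\rho+1)^d\le2^dm$. Let $\ell=\ell(s)$. If $q\ge2\ell\lceil\rho\rceil$, at least $\lceil\rho\rceil^d\ge m$ sites of $\cS\cap2\ell\Z^d$ lie within $4\sqrt d\rho\ell$ of $s$, and they all precede $s$. Otherwise, the whole grid lies within that distance. So the hypothesis holds with $\lambda=4\sqrt d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hv}]
Reordering the subcubes of a level does not change the HV conditioning sets. An HV parent at level $k$ shares a level-$k$ cube with its child. A point at level $k\ge1$ has $m$ predecessors in its level-$(k-1)$ cube, so its nearest neighbors are within $2\sqrt d\sigma_k$. Remark~\ref{rem:dyadic} thus applies with $\lambda=2\sqrt d$ and $r=m$. Finally,
$2\KL(p\,\|\,\hat p)=\sum_i\log\var(x_i\mid\bx_{\cC_i})-\log\det\Sig$,
which cannot increase when the $\cC_i$ are enlarged.
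\end{proof}

The next statement is a screening estimate. Its proof adapts the subspace-correction argument of Kornhuber et al.\ (2018). That a diagonal term should not harm screening was anticipated by Sch\"afer, Katzfuss and Owhadi (2021, Sect.~4.1).

\begin{remark}\label{rem:screen}
Consider $w$ fields on the grid, ordered and conditioned as in Section~\ref{sec:filter}. Let $\bB_w$ act as $\bB$ on each field. Let $\Lam=\bA+\bD$, where $\bD\succeq0$ is diagonal, $\bA$ has spatial range $C$, and $\bB_w/C\preceq\bA\preceq C\bB_w$. Let $\widetilde\bL=\chol(\Lam^{-1})$, and obtain $\bU'$ from $\widetilde\bU=\widetilde\bL^{-\top}$ by zeroing the entries $(j,i)$ with $j\notin\cC_i\cup\{i\}$. Then $\cond(\bB)+\gamma\le Cn^C$, and
\[
\zeta:=\|\widetilde\bL^\top\bU'-\bI\|_F\le C(nw)^Ce^{-\rho/C}.
\]
If $\zeta\le1/2$, then $\delta\le2\zeta$.
\end{remark}

\begin{proof}
Write $|\bv|_\alpha^2=\sum_\nu\|\nabla_\nu^\alpha\bv\|^2$. We first show that if $\bv$ has finite support and vanishes on $h\Z^d$, for an integer $h\ge1$, then
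\begin{equation}\label{eq:poincare}
\|\nabla_\nu^j\bv\|\le Ch^{\alpha-j}|\bv|_\alpha\qquad(0\le j\le\alpha).
\end{equation}
In terms of the Fourier transform on $[-\pi,\pi)^d$, $|\bv|_\alpha^2$ is comparable to $\int|\xi|^{2\alpha}|\hat v|^2$. Outside $[-\pi/h,\pi/h)^d$ we have $|\xi|\ge\pi/h$. For $\xi$ inside, the hypothesis gives $\hat v(\xi)=-\sum_{\xi'}\hat v(\xi')$, where $\xi'$ runs over the other frequencies congruent to $\xi$ modulo $(2\pi/h)\Z^d$. Because $2\alpha>d$, we have $\sum_{\xi'}|\xi'|^{-2\alpha}\le Ch^{2\alpha}$. Cauchy--Schwarz and integration prove the case $j=0$. The other cases follow from $|\xi|^{2j}\le h^{-2j}+h^{2(\alpha-j)}|\xi|^{2\alpha}$.

Taking $h=q+1$ gives $\cond(\bB)\le Cq^{2\alpha}$. Also, $\Lam\succeq\bD_{jj}\be_j\be_j^\top$ implies $\bD_{jj}(\Lam^{-1})_{jj}\le1$, and so $\gamma^2\le\cond(\bA)+1\le Cn^C$.

Fix an entry $i$ at site $s$, let $\ell=\ell(s)$, and let $V$ be the space of vectors whose entries before $i$ vanish. Each field of $\bv\in V$ vanishes on $2\ell\Z^d$. Take a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Put $\chi_z=\chi(\cdot/\ell-z)$ for $z\in\Z^d$. We have $|\nabla_\nu^j\chi_z|\le C\ell^{-j}$, and the supports have bounded overlap. The discrete Leibniz rule and \eqref{eq:poincare} give, for each field,
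\[
\textstyle\sum_z|\chi_z\bv|_\alpha^2\le C\sum_\nu\sum_{j=0}^\alpha\ell^{2(j-\alpha)}\|\nabla_\nu^j\bv\|^2\le C|\bv|_\alpha^2 .
\]
The diagonal terms $\kappa\bI$ and $\bD$ obey the same bound, since $\sum_z\chi_z^2\le1$. Hence
\begin{equation}\label{eq:split}
\textstyle\sum_z\|\chi_z\bv\|_{\Lam}^2\le C\|\bv\|_{\Lam}^2\qquad(\bv\in V).
\end{equation}

Let $P_z$ be the $\Lam$-orthogonal projection of $V$ onto its vectors supported in $\ell(z+[-1,1]^d)$, and let $T=\sum_zP_z$. These subspaces fall into boundedly many families of mutually orthogonal ones, so $T\preceq C_0I$ for a constant $C_0$. Conversely, $\|\bv\|_{\Lam}^2=\sum_z\langle\chi_z\bv,P_z\bv\rangle_{\Lam}$, so Cauchy--Schwarz and \eqref{eq:split} give $T\succeq I/C$. Thus $S=I-T/C_0$ has $\Lam$-norm at most a constant $\theta<1$.

The column $\bv=\widetilde\bL_{:,i}$ is a unit vector of $V$. Since $\Lam\bv=\widetilde\bU_{:,i}$ vanishes after entry $i$, we have $P_z\bv=0$ unless the cube of $z$ contains $s$. Each further application of $T$ enlarges the support by at most $C\ell$. It follows that $\Lam(\bv-S^k\bv)$ is supported within $Ck\ell$ of $s$.

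All predecessors of $s$ lie in $\ell\Z^d$, and $\ball(s,(\rho-1)\ell/2)$ contains at most $m$ points of this lattice. So every zeroed entry $j$ lies outside this ball. With $k=\lfloor(\rho-1)/(2C)\rfloor$ we get
\[
|\widetilde\bU_{ji}|=|\be_j^\top\Lam S^k\bv|\le\Lam_{jj}^{1/2}\theta^k .
\]
Since $\|\widetilde\bL^\top\be_j\|^2=(\Lam^{-1})_{jj}$ and $\widetilde\bL^\top\widetilde\bU=\bI$, summing over the zeroed entries gives $\zeta\le(nw)^2\gamma\theta^k$.

Finally, $(\bU')^{-\top}\in\cL$ by Remark~\ref{rem:pattern}. With $\bW=\widetilde\bL^\top\bU'$, we obtain
$\delta\le\|(\bU')^{-\top}-\widetilde\bL\|_{\Lam}=\|\bW^{-\top}-\bI\|_F\le2\zeta$ when $\zeta\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
1. Apply Remark~\ref{rem:screen} with $w=1$, $\bA=\Sig^{-1}$ and $\bD=0$. The matrix $\bW$ is unit triangular, so the divergence from $p$ to the Gaussian with mean $\bmu$ and precision factor $\bU'$ is $\frac12(\|\bW\|_F^2-n)=\zeta^2/2$. By the chain rule, \eqref{eq:vecchia} minimizes the divergence among densities with the given conditioning sets. Now take $\rho\ge C\log(n/\epsilon)$ and use Remark~\ref{rem:dyadic}.

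2. The eigenvalues $\lambda_i$ of $\bB^{-1/2}\hat\Sig^{-1}\bB^{-1/2}$ satisfy $\sum_i(\lambda_i-1-\log\lambda_i)\le2$. Hence $\lambda_i\le5$ and $\sum_i(\lambda_i-1)^2\le20$, so $\|\hat\Sig^{-1}-\bB\|_F^2\le20\|\bB\|^2\le C$. The entry of $\bB$ for adjacent sites is $-\binom{2\alpha}{\alpha-1}$. Therefore $\hat\Sig^{-1}$ vanishes on at most $C$ grid edges.

In HV, the sets $\cC_i\cup\{i\}$ are the root paths of a forest, and $\hat\Sig^{-1}=\bU\bU^\top$ only links vertices on a common root path. Remove the root path of the lowest vertex whose subtree has more than $n/2$ vertices, if there is one. Each remaining tree has at most $n/2$ vertices. Let $Z$ consist of the removed path and the endpoints of the exceptional edges, so that $|Z|\le N+C$.

At least $n^2/2$ ordered pairs of sites are not contained in one remaining tree, and every lattice route between such a pair meets $Z$. Route each pair by changing coordinates $1,\dots,d$ in turn. A site lies on at most $dq^{d+1}$ of these routes. Thus $|Z|\ge q^{d-1}/(2d)$.
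\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
1. Argue downward in $j$. The set $\cD_j$ contains the descendants of its elements. So the columns of $\bX$ lie in $\R^{\cD_j}$, and by triangularity they form a basis of it. Hence $\bv\in\be_j+\R^{\cD_j}$ throughout, which proves the structural claims. Step $j$ uses only the rows of $\hat\bL$, and of $\Lam$ or $\bU^\top$, indexed by $\cD_j\cup\{j\}$. It therefore costs $\cO(N(|\cD_j|+1))$, and $\sum_j|\cD_j|=\sum_i|\cA_i|\le nN$.

2. Angles and orthogonality refer to the $\Lam$ inner product, in which the columns of $\widetilde\bL$ are orthonormal. Let $\bv_j$ be the element of $\be_j+\R^{\cD_j}$ orthogonal to $\R^{\cD_j}$, and let $\bL^*$ have columns $\bv_j/\|\bv_j\|_{\Lam}$.

The matrix $\Lam\widetilde\bL$ is upper triangular with positive diagonal. So $\widetilde\bL_{:,j}$ is orthogonal to $\R^{\cD_j}$, and its projection onto $\R^{\cD_j\cup\{j\}}$ is a positive multiple of $\bv_j$. The acute angles $\phi_j$ between these two vectors satisfy $\sum_j\sin^2\phi_j=\delta^2$. Hence $\|\bL^*-\widetilde\bL\|_{\Lam}\le\sqrt2\,\delta$.

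We show by downward induction that $\|\hat\bL_{:,j}-\bL^*_{:,j}\|_{\Lam}\le\delta/(2\sqrt n)$. If this holds for the columns after $j$, then $\|\bX-\widetilde\bL_{:,\cD_j}\|_{\Lam}\le(\sqrt2+\frac12)\delta\le2\delta$. So $\bG=\bX^\top\Lam\bX$ satisfies
\[
\|\bG-\bI\|_F\le4\delta+4\delta^2\le5\delta ,
\]
where we used $\gamma\ge1$ and hence $\delta\le1/50$. Write $\bv-\bv_j=\bX\mathbf c$. An update replaces $\mathbf c$ by $(\bI-\bG)\mathbf c$, and so multiplies $\|\bv-\bv_j\|_{\Lam}=\|\mathbf c\|_{\bG}$ by at most $5\delta$. Initially,
\[
\|\be_j-\bv_j\|_{\Lam}\le\Lam_{jj}^{1/2}\le\gamma\|\bv_j\|_{\Lam},
\]
because $1=\be_j^\top\bv_j\le(\Lam^{-1})_{jj}^{1/2}\|\bv_j\|_{\Lam}$. After two updates, the tangent of the angle between $\bv$ and $\bv_j$ is at most $25\gamma\delta^2\le\delta/(2\sqrt n)$. This bounds the distance between the normalized vectors and completes the induction.

The same two estimates, applied to all columns, give the norm bounds. The eigenvalues $g_i$ of $\hat\bL^\top\Lam\hat\bL$ are then at least $0.9$. The covariance part of the divergence is
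$\frac12\sum_i(g_i^{-1}-1+\log g_i)\le\frac12\sum_i(g_i-1)^2/g_i\le14\delta^2$,
and the mean part is at most $\|\bmu_1-\bmu_2\|_{\Lam}^2/1.8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
We bound the errors due to the factor, the mean and the window.

\emph{Factor.} We have $\bA=\bF^\top\diag(\bQ_r^{-1})\bF$, where $\bF$ maps $(\bx_r)$ to $(\bx_r-\bE_r\bx_{r-1})$. The blocks of $\bF^{-1}$ are products of consecutive $\bE_r$. By \eqref{eq:stable}, $\|\bF\|\le1+c$ and $\|\bF^{-1}\|\le c/(1-a)$ in the $\bB_w$-norm. So $\bB_w/C\preceq\bA\preceq C\bB_w$, and $\bA$ has spatial range $3c$. By Remark~\ref{rem:screen}, once $\rho\ge C\log(nw)$,
\[
\delta\le C(nw)^Ce^{-\rho/C},
\]
and Proposition~\ref{prop:post}.2 applies. The same holds for the shorter windows with $t<w$.

\emph{Mean.} Expanding $\bx_r$ in its independent innovations and using \eqref{eq:stable} gives $\E\|\bx_r\|_{\bB}^2\le Cn$. Further,
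\[
\E(\mu_j^0)^2\le\var(z_j)+\bD_{jj}/\Lam_{jj}^2\le\var(z_j)+1/\bA_{jj},
\]
so $\E\|\bmu^0\|^2\le Cnw\|\bB^{-1}\|$. We have $\bb-\Lam\bmu^0=(\diag(\bA)-\bA)\bmu^0$, and the operator $\bI-\hat\bL\hat\bL^\top\Lam$ multiplies $\Lam$-norms by at most $5\delta$. Therefore,
\[
\E\|\hat\bmu-\Lam^{-1}\bb\|_{\Lam}^2\le25\delta^2\|\bA^{-1}\|\,\|\bA\|^2\,\E\|\bmu^0\|^2\le C\delta^2nw\cond(\bB)^2 .
\]

\emph{Window.} Suppose that $t_0>0$. Given $\bx_{t_0}$ and $\by_{1:t}$, we have $\bz\sim\cN(\Lam^{-1}(\bb+\bg),\Lam^{-1})$. Here $\bg$ equals $\bQ_{t_0+1}^{-1}\bE_{t_0+1}\bx_{t_0}$ in the first time block and is zero elsewhere. The matrix $\bK=\bB_w+\bD$ is block diagonal in time, $\Lam$ is block tridiagonal, and $\bK/C_0\preceq\Lam\preceq C_0\bK$ for a constant $C_0\ge2$. Following the polynomial argument of Demko et al.\ (1984), write
\[
\textstyle\Lam^{-1}\bg=C_0^{-1}\sum_{k\ge0}(\bI-\bK^{-1}\Lam/C_0)^k\,\bK^{-1}\bg .
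\]
The terms with $k<w-1$ vanish in the last time block. Let $\br$ be the sum of the other terms. The iteration matrix multiplies $\bK$-norms by at most $1-C_0^{-2}$, and $\|\bg\|_{\bK^{-1}}\le C\|\bx_{t_0}\|_{\bB}$. Hence $\E\|\br\|_{\Lam}^2\le Cne^{-w/C}$. If $t_0=0$, put $\br=\mathbf 0$.

In both cases, $p(\bx_t\mid\bx_{t_0},\by_{1:t})$ is the $\bx_t$-marginal of $\cN(\Lam^{-1}\bb+\br,\Lam^{-1})$. The filtering distribution is a mixture of these over $\bx_{t_0}$. The divergence is convex and does not increase under marginalization, so \eqref{eq:kl} gives
\begin{align*}
\E\,\KL\big(p(\bx_t\mid\by_{1:t})\,\|\,\hat p_t\big)
&\le14\delta^2+2\,\E\|\hat\bmu-\Lam^{-1}\bb\|_{\Lam}^2+2\,\E\|\br\|_{\Lam}^2\\
&\le C(nw)^Ce^{-\rho/C}+Cne^{-w/C}.
\end{align*}
Choosing first $C_1$ and then $C_2$ large makes this at most $\epsilon$ for all $t$. Finally, $\Lam$ has dimension at most $nw$ and $\cO(1)$ nonzeros per row, and $N=\cO(wm\log n)$. Proposition~\ref{prop:post}.1 gives the stated sparsity and a cost of $\cO(nw^3m^2\log^2n)$.
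\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benzi, M., Meyer, C. D., and T\r{u}ma, M. (1996). A sparse approximate inverse preconditioner for the conjugate gradient method. \emph{SIAM J. Sci. Comput.}, 17.

Bridson, R. and Tang, W.-P. (1999). Ordering, anisotropy, and factored sparse approximate inverses. \emph{SIAM J. Sci. Comput.}, 21.

Cao, J., Kang, M., Jimenez, F., Sang, H., Sch\"afer, F., and Katzfuss, M. (2023). Variational sparse inverse Cholesky approximation for latent Gaussian processes via double Kullback--Leibler minimization. \emph{ICML}. arXiv:2301.13303.

Datta, A., Banerjee, S., Finley, A. O., and Gelfand, A. E. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. \emph{J. Amer. Statist. Assoc.}, 111.

Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43.

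Dodge, B., Frank, P., and Clark, S. E. (2026). GraphGP: Scalable Gaussian processes with Vecchia's approximation. arXiv:2606.11402.

George, A. (1973). Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.}, 10.

Gilbert, J. R. (1994). Predicting structure in sparse matrix computations. \emph{SIAM J. Matrix Anal. Appl.}, 15.

Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. \emph{Technometrics}, 60.

Jurek, M. and Katzfuss, M. (2022). Hierarchical sparse Cholesky decomposition with applications to high-dimensional spatio-temporal filtering. \emph{Stat. Comput.}, 32. arXiv:2006.16901.

Khare, K. and Rajaratnam, B. (2012). Sparse matrix decompositions and graph characterizations. \emph{Linear Algebra Appl.}, 437.

Kornhuber, R., Peterseim, D., and Yserentant, H. (2018). An analysis of a class of variational multiscale methods based on subspace decomposition. \emph{Math. Comp.}, 87.

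Lindgren, F., Rue, H., and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B}, 73.

Nag, P. and Katzfuss, M. (2026). From sparse precision to sparse covariance factors: Nearest-neighbor Vecchia for high-dimensional spatio-temporal filtering. arXiv:2611.36692.

Sch\"afer, F., Katzfuss, M., and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.}, 43. arXiv:2004.14455.

Sch\"afer, F., Sullivan, T. J., and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19. arXiv:1706.02205.

Tun\c{c}el, L. and Vandenberghe, L. (2023). Linear optimization over homogeneous matrix cones. \emph{Acta Numerica}, 32.

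Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. \emph{J. R. Stat. Soc. B}, 50.

Yao, A. C. (1982). On constructing minimum spanning trees in $k$-dimensional spaces and related problems. \emph{SIAM J. Comput.}, 11.

\end{document}
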